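# Sharp Gain Exponents for a Position Constrained, Adaptive Robot Controller without Velocity Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much gain the barrier based adaptive output feedback controller of Gul, Zergeroglu and Tatlicioglu needs. The torque is assumed unlimited, and the desired trajectory is assumed bounded together with three derivatives. A tracking error that starts inside the prescribed tube is first shown to stay there for every positive gain. Convergence requires more. Let $V$ bound the initial velocity error and $R$ the initial parameter error, and let the position error start in a fixed compact part of the tube. A gain of order $1+V^{4/5}+R^{1/2}$ then ensures boundedness and asymptotic tracking. For tubes that satisfy an explicit narrowness condition, $4/5$ improves to $2/3$. All three exponents are optimal over the model class: on explicit mechanisms, smaller gains allow the parameter estimate to diverge although no disturbance is present. The original gain condition is of order $V^2+R^2$.

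## I. Introduction

Robot tracking from position measurements has been addressed with observers [1], [2] and with filters that supply a velocity surrogate. In [3], such a filter was combined with the desired compensation adaptation law of [4]. Most of these results are semi-global, meaning that a gain must exceed a threshold that grows with the initial condition. A global adaptive design without position constraints was given in [5].

Position constraints can be imposed through barrier Lyapunov functions [6] or funnel control. Among velocity-free funnel designs, [7], [8] need a sufficiently fast observer, [9] needs a sufficiently tight differentiator and an envelope containing the initial velocity, and [10] needs a sufficiently short artificial delay. The design in [11] has no such threshold, but it assumes a constant input matrix. Gul, Zergeroglu and Tatlicioglu [12] inserted a logarithmic barrier into both the torque and the filter of a desired compensation controller. Their gain condition is quadratic in the initial state, and they suggest that the gain can be computed in advance because the position error starts in a known region. Their proof treats the barrier gain as bounded, which is true only away from the boundary of that region. It therefore does not describe the motions in which the barrier acts strongly.

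This work asks how much gain the barrier actually saves. The controller of [12] is left unchanged. Under the assumptions stated in the abstract, the constraint holds for every gain (Theorem 1). Convergence holds for gains of order $1+V^{\alpha}+R^{1/2}$, with $\alpha=4/5$ in general and $\alpha=2/3$ for narrow tubes (Theorem 2). None of these exponents can be lowered over the model class (Theorem 3). Without the barrier, a gain of order $V+R$ is needed merely to respect the constraint, even for one joint (Remark 1). To the best of the author's knowledge, matching upper and lower gain bounds have not been obtained before for a semi-global adaptive robot controller.

Several known ideas are used. The storage function of Section III is of the type used for perturbed best response dynamics in population games [13], [14]. Lemma 1 rests on a localized virial identity. That loss of passivity causes parameter drift is familiar from the averaging theory of adaptive systems [15]. The trapped motion in Section V is found by Ważewski's shooting argument.

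## II. Dynamic Model and Its Properties

The $n$ degree of freedom model is
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F_d\dot q=\tau, \tag{1}$$
where $M$ and $G$ are smooth and $F_d$ is constant.

**Property 1.** $M$ is symmetric, and $m_1I_n\le M(q)\le m_2I_n$ with $m_1>0$.

**Property 2.** $C$ is formed from the Christoffel symbols of $M$. Thus $C(q,x)y=C(q,y)x$, $\dot M=C+C^T$ and $(C(q,x)^Tx)_i=\frac12x^T\partial_iM\,x$. Moreover, $\|C(q,x)\|\le\zeta|x|$ for some $\zeta>0$.

**Property 3.** The left side of (1) equals $Y(q,\dot q,\ddot q)\theta$, where $Y$ is smooth and known and $\theta$ is constant and unknown.

A desired trajectory $q_d\in C^3$ is called *admissible* if it and its first three derivatives are bounded by a fixed $A>0$. Then $Y_d=Y(q_d,\dot q_d,\ddot q_d)$ and $\dot Y_d$ are bounded. The bound on the third derivative is not listed in [12], although the update law there uses $\dot Y_d$.

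## III. Controller, Objective and Error System Development

Let $e=q_d-q$ and $v=\dot e$. The *tube* is the set where $|e_i|<\Delta_i$ for all $i$. For constants $K_i>0$, define
$$B(e)=\sum_i\frac{K_i}{2}\ln\frac{\Delta_i^2}{\Delta_i^2-e_i^2},\qquad b=\nabla B=K_ee,\qquad K_e=\operatorname{diag}\Big\{\frac{K_i}{\Delta_i^2-e_i^2}\Big\}.$$
With $f$ denoting the filter output, the controller of [12] is
$$f=w-ke,\qquad \dot w=-(k+1)f-ke+b,\qquad w(0)=ke(0), \tag{2}$$
$$\tau=Y_d\hat\theta+b-kf,\qquad \dot{\hat\theta}=\Gamma Y_d^T\eta,\qquad \eta=v+e+f. \tag{3}$$
Here $k>0$, and $\Gamma$ is diagonal and positive definite. The update law is implemented without $v$ by integrating $Y_d^Tv$ by parts. The initial estimate is arbitrary, and $\tilde\theta=\theta-\hat\theta$.

Fix $\kappa\in[\frac12,1)$ and consider the initial data
$$|e_i(0)|\le\kappa\Delta_i,\qquad |v(0)|\le V,\qquad |\tilde\theta(0)|\le R. \tag{4}$$
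A gain *succeeds* if all signals are bounded and $e,v\to0$, for every admissible $q_d$ and all data (4). The objective is to determine
$$k^*(V,R)=\inf\{k_0>0:\text{ every }k\ge k_0\text{ succeeds}\}.$$
The tube is called *narrow* if $4\zeta\sqrt n\,\max_i\Delta_i\le m_1$.

Throughout, constants in $\lesssim$ and $O(\cdot)$, and small constants $c>0$, may depend on the model and on $\Delta_i,K_i,\Gamma,A,\kappa$. They do not depend on $k$, $V$, $R$, $q_d$, time, or the parameter $\varepsilon$ introduced later.

Put $a=k+1$, $U(e)=\frac12k^2|e|^2+B(e)$, $\phi=\nabla U$ and $d=Y_d\tilde\theta$. Then (1)–(3) give
$$\dot w=\phi(e)-aw,\qquad b-kf=\dot w+w,\qquad \dot f=-f-k\eta+b, \tag{5}$$
$$M\dot v+Cv=h+d-\dot w-w. \tag{6}$$
Here $h=M\ddot q_d+C\dot q_d+G+F_d\dot q-Y_d\theta$, and $|h|\lesssim|e|+|v|$ in the tube.

The barrier force cancels from the dynamics of $p=Mv+w$. With $g=d-p$ and $\nu=Mv+h+C^Tv$,
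$$\dot p=g+\nu,\qquad \dot{\tilde\theta}=-\Gamma Y_d^T\big(p+(I_n-M)v-(k-1)e\big). \tag{7}$$
Writing $P=|p|+|\tilde\theta|$, it follows that
$$|\nu|\lesssim1+|v|^2,\qquad |\dot p|+|\dot{\tilde\theta}|+|\dot g|\lesssim P+a+|v|^2. \tag{8}$$

Each $\phi_i$ maps $(-\Delta_i,\Delta_i)$ onto $\mathbb R$, with
$$\phi_i'(s)=k^2+\tfrac{K_i}{2}\big[(\Delta_i-s)^{-2}+(\Delta_i+s)^{-2}\big]. \tag{9}$$
The filter state therefore defines a point $\xi=\phi^{-1}(aw)$ of the tube. Set
$$z=e-\xi,\qquad S=U(e)-U(\xi)-\phi(\xi)\cdot z,\qquad D=z\cdot\dot w.$$
Since $\dot w=\phi(e)-\phi(\xi)$ and $U(0)=0$, convexity gives
$$z_i\dot w_i\ge0,\qquad \tfrac12k^2|z|^2\le S\le D,\qquad k^2|z|^2\le D,\qquad B(e)\le S+aw\cdot e. \tag{10}$$
Differentiation gives $\dot S=\dot w\cdot v-aD$, and this identity also holds joint by joint. Hence, with $T=\frac12v^TMv$ and $H=T+S$,
$$\dot H=-aD+v\cdot(g+Mv+h). \tag{11}$$

Finally, $S\le D\le|\dot w|^2/k^2$ and $\dot w(0)=b(e(0))-ke(0)$. For $k\ge1$, the data (4) therefore satisfy
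$$H(0)\lesssim1+V^2,\qquad P(0)\lesssim k+V+R.$$

## IV. Analysis

The constraint is treated first.

**Theorem 1.** Let $k>0$, let $q_d$ be admissible, and let $e(0)$ lie in the tube. For every $v(0)$ and $\hat\theta(0)$, the solution exists and $e$ remains in the tube for all $t\ge0$.

*Proof.* Integrate (11) using $v\cdot g=\frac{d}{dt}(e\cdot g)-e\cdot\dot g$. Since $e$ is bounded, (8) gives
$$H(t)+P(t)+a\int_0^tD\lesssim H(0)+P(0)+\int_0^t(H+P+a).$$
By Gronwall's inequality, $H$ and $P$ are bounded on bounded subintervals of the interval of existence. So are $v$ and $w$, and then $B(e)$ by (10). The solution can therefore be continued indefinitely. ∎

Gronwall's inequality, applied to the last display and to (8), also gives for $t\le1$
$$H(t)+a\int_0^tD\lesssim H(0)+P(0)+a,\qquad P(t)\lesssim P(0)+a+\int_0^t|v|^2. \tag{12}$$

Theorem 1 does not assert boundedness on $[0,\infty)$. That is the subject of the main result.

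**Theorem 2.** Under Properties 1–3,
$$k^*(V,R)\lesssim1+V^{4/5}+R^{1/2}.$$
If the tube is narrow, then
$$k^*(V,R)\lesssim1+V^{2/3}+R^{1/2}.$$

It suffices to find a fixed small $\varepsilon>0$ such that $k$ succeeds whenever
$$k+R+V^2/k\le\varepsilon^2k^2\quad\text{and, unless the tube is narrow,}\quad V^4/k^3\le\varepsilon^2k^2. \tag{13}$$
These conditions imply $k\ge\varepsilon^{-2}$ and $P(0)\lesssim\varepsilon^2k^2$. Let $J=[0,t^*)$ be the maximal interval on which $P<\varepsilon k^2$. The velocity on $J$ is estimated first.

**Lemma 1.** If $\varepsilon$ is small and (13) holds, then $\int_{J\cap[0,1]}|v|^2\lesssim\varepsilon^2k^2$. Moreover, for $t\in J$ with $t\ge\frac12$,
$$|v|\lesssim\sqrt H\lesssim|g|/k+\varepsilon\lesssim\varepsilon k,\qquad|\dot g|\lesssim\varepsilon k^2. \tag{14}$$

*Proof.* Constants are chosen in the order $N$ (large), $\mu$ (small), $\Lambda$ (large), $\varepsilon$. Dependence on $N,\mu,\Lambda$ is displayed until they are fixed.

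Consider a window $I=[t_0,t_1]\subset J$ of length $N/k$. Put $H_0=H(t_0)$ and $\bar g=1+\max_I|g|\lesssim\varepsilon k^2$. Let $E=H_0$ if the tube is narrow, and $E=\min\{H_0,k^2\}$ otherwise. By (11),
$$\max_I\sqrt H\le2\sqrt{H_0}+O(N\bar g/k), \tag{15}$$
and the same holds for shorter windows. The key claim is
$$\Lambda^2\bar g^2/k^2\le H_0\le\varepsilon k^3\quad\Longrightarrow\quad H(t_1)\le H_0-\mu E. \tag{16}$$

Under its hypothesis, $H\le9H_0$ on $I$. Over any subinterval, the integral of the last term of (11) is $O(NH_0(\Lambda^{-1}+k^{-1}))$. After integrating $v\cdot g$ by parts and using (8), it is also $O(N\varepsilon k^2)$. Its modulus is therefore at most $\mu E$.

Suppose that the conclusion of (16) fails. Then $a\int_ID\le2\mu E$, and $H\ge H_0/2$ on $I$. Since $S\le D$,
$$\int_IT\ge(N/2-1)H_0/k. \tag{17}$$

*The point $\xi$ moves little.* Let $\lambda=\sqrt{\mu E}/k$, and note that $\dot\xi_i=a\dot w_i/\phi_i'(\xi_i)$.

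- Where $|z_i|>\lambda$, (9) and (10) give $|\dot\xi_i|\le aD/(k^2\lambda)$.
- Where $|z_i|\le\lambda$ and $|\xi_i|\le\Delta_i-2\lambda$, (9) gives $\phi_i'\le4\phi_i'(\xi_i)$ between $\xi_i$ and $e_i$. Hence $|\dot\xi_i|\le4a|z_i|$.

Truncate $\xi_i$ at $\pm(\Delta_i-2\lambda)_+$. The Cauchy–Schwarz inequality and (10) then yield
$$\operatorname{osc}_I\xi_i\le4\lambda+2\lambda+4a\int_I|z|\lesssim\sqrt N\lambda.$$
Put $\rho=m_1/(2\zeta\sqrt n)$. Take $\mu$ so small that this oscillation is at most $\rho\sqrt E/(2k)$.

*The kinetic energy is then small.* Let $X_i=\operatorname{sat}(e_i-\xi_i(t_1))$, where sat truncates at $\pm\rho$. Then $|X|\lesssim\sqrt{H_0}/k$ and $\zeta|X|\le m_1/2$.

In a narrow tube the truncation is never active. Otherwise it is active only when $|z|\ge\rho/2$, which happens on a set of measure $O(k^{-2}\int_ID)=O(1/k)$. Since $\frac{d}{dt}(Mv)=g+\nu-\dot w$, in both cases
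$$2\int_IT-O(H_0/k)\le\int_I\dot X\cdot Mv=\big[X\cdot Mv\big]_{t_0}^{t_1}+\int_IX\cdot\dot w-\int_IX\cdot(g+\nu).$$
Because sat is 1-Lipschitz,
$$\int_IX\cdot\dot w\le\int_ID+\frac1a\sum_i\int_{\xi_i(t_0)}^{\xi_i(t_1)}\operatorname{sat}(s-\xi_i(t_1))\,\phi_i'(s)\,ds\le\int_ID.$$
Also, $|X\cdot\nu|\le T+O(|X|(1+|v|))$. Consequently
$$\int_IT\lesssim(1+N/\Lambda+N/k)H_0/k.$$
For large $N$ and $\Lambda,k\ge N$, this contradicts (17). Thus (16) holds, and $N,\mu,\Lambda$ are now fixed.

*Iteration.* Apply (15) and (16) to consecutive windows. A window that starts below the lower threshold in (16) ends with $\sqrt H\lesssim\bar g/k\lesssim\varepsilon k$. Since $H(0)\lesssim\varepsilon^2k^3$, the upper threshold holds at the start of every window.

If the tube is not narrow, each window that starts with $H\ge k^2$ removes at least $\mu k^2$. This phase ends at a time $t_\dagger\lesssim H(0)/k^3\lesssim\varepsilon^2$ and does not recur. It contributes $O(H(0)^2/k^3)=O(\varepsilon^2k^2)$ to $\int|v|^2$. For a narrow tube put $t_\dagger=0$.

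After $t_\dagger$ one has $E=H_0$, so the decrease in (16) is geometric and
$$\sqrt{H(t)}\lesssim\exp(-ck(t-t_\dagger))\sqrt{H(0)}+\frac1k\sup_{s\le t}\exp(-ck(t-s))\,(1+|g(s)|).$$
The last term is $O(\varepsilon k)$, which proves the integral bound. For $t\ge\frac14$ the display gives $|v|\lesssim\varepsilon k$, and then (8) gives $|\dot g|\lesssim\varepsilon k^2$. Inserting this Lipschitz bound into the supremum proves (14). ∎

*Proof of Theorem 2.* By Lemma 1 and (12), $t^*>1$ and $P\lesssim\varepsilon^2k^2$ on $[0,1]$. In particular, $|f|\lesssim\varepsilon^2k^2$ on $[\frac12,1]$. The rest of the argument takes place on $[1,t^*)$. Set
$$\gamma=g/k,\qquad\sigma=\varepsilon+|\gamma|^2/k.$$
By (14),
$$|\gamma|+|\dot\gamma|\lesssim\varepsilon k,\qquad |v|+\|C\|+\|\dot M\|\lesssim1+|\gamma|,\qquad(1+|\gamma|)^2\lesssim k\sigma.$$

*Step 1: the response to the barrier is separated.* With $M=M(q(t))$, consider the linear system
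$$\tfrac{d}{dt}(Mx+y)=-kx+u_1,\qquad\dot y=-kx-ay+u_2. \tag{18}$$
For zero inputs, the function $\frac kax^TMx+\frac12|y|^2+\frac12|Mx+y|^2$ has derivative
$$-kx^TMx-a|y|^2-\tfrac kax^T\dot Mx.$$
Since $\|\dot M\|\lesssim\varepsilon k$, the transition matrix of (18) is $O(\exp(-ck(t-s)))$.

The pair $(v,f)$ solves (18) with inputs $(g+\nu,\,b-ke)$. Write $b=K_0e+\bar b$, where $K_0=K_e(0)$. Then $\bar b_i=e_i^2b_i/\Delta_i^2$, so
$$|\bar b|+|e|^2\lesssim e\cdot b.$$
Let $(v^0,f^0)$ solve (18) with inputs $(g+\nu,\,K_0e-ke)$ and coincide at $t=1$ with the pair $(\gamma,-\frac ka(\gamma+e))$. The difference between these two pairs solves (18) with inputs $O(k\sigma)$. Since $\sigma(s)\lesssim\sigma(t)+\varepsilon^2k(t-s)^2$, the difference is $O(\sigma)$.

Put $(v^1,f^1)=(v-v^0,f-f^0)$, $\eta^0=v^0+e+f^0$ and $\eta^1=v^1+f^1$. Then
$$|\eta^0|\lesssim\sigma,\qquad|v^0|+|f^0|+|v^1|\lesssim1+|\gamma|,\qquad\dot f^0=-k\eta^0-f^0+K_0e. \tag{19}$$
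The pair $(v^1,f^1)$ has inputs $(0,\bar b)$. Hence $\ell=|\bar b|+k|v^1|+k|f^1|$ satisfies
$$\int_1^t\ell\lesssim\varepsilon^2k^2+\int_1^te\cdot b. \tag{20}$$

*Step 2: the Lyapunov function is modified.* The function used in [12] is
$$W=\tfrac12\eta^TM\eta+\tfrac12|f|^2+B(e)+\tfrac12\tilde\theta^T\Gamma^{-1}\tilde\theta.$$
Let $\mathcal Lf=M\dot f+Cf$ and $\chi=h+Ce+Mv$, so that $|\chi|\lesssim|e|+|v|$. From (5) and (6),
$$\dot W=-|f|^2-e\cdot b+\eta\cdot(\mathcal Lf+\chi). \tag{21}$$
One has $|\mathcal Lf^1|+k|\eta^1|\lesssim\ell$ and $|\mathcal Lf^0|+|\chi|\lesssim k\sigma$. The cross terms $\eta^0\cdot\mathcal Lf^1$ and $\eta^1\cdot(\mathcal Lf^0+\chi)$ are therefore $O(\sigma\ell)$.

The term that is quadratic in the barrier response has a favorable sign, up to a derivative. Indeed, $\dot f^1=-\frac{d}{dt}(Mv^1)-kv^1$ gives
$$\eta^1\cdot\mathcal Lf^1=\tfrac{d}{dt}\big(\tfrac12f^1\cdot Mf^1-\tfrac12|Mv^1|^2\big)-k\,v^1\cdot Mv^1+v^1\cdot Cf^1,$$
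and the last term is $O(\sigma\ell)$.

For the remaining term, (19) gives
$$\eta^0\cdot(\mathcal Lf^0+\chi)\le-km_1|\eta^0|^2+O\Big(|\eta^0|\big[(1+|\gamma|)|f^0|+|e|+|v|\big]\Big).$$
Let $\mathcal F$ be the set of times in $[1,t^*)$ at which $|\gamma|^2>\sqrt\varepsilon\,k$. On $\mathcal F$, Young's inequality bounds the right side by $O(|\gamma|^4/k)$. Off $\mathcal F$, substitute $f^0=f-f^1$ and $v=\eta^0+\eta^1-e-f$. Young's inequality then gives the bound $O(\sigma\ell+\sqrt\varepsilon(|e|^2+|f|^2))$.

Thus $\widetilde W=W-\frac12f^1\cdot Mf^1+\frac12|Mv^1|^2$ satisfies
$$\dot{\widetilde W}\le-\tfrac12(|f|^2+e\cdot b)+O\big(\sigma\ell+\mathbf 1_{\mathcal F}|\gamma|^4\big). \tag{22}$$

*Step 3: fast motion forces a large filter output.* Let $s\in\mathcal F$ and $\delta=c|\gamma(s)|/(\varepsilon k)$. For small $c$, (14) gives $\delta\le\frac12$ and $|g-g(s)|\le|g(s)|/4$ on $[s-\delta,s]$. On that interval, also $|\nu|\lesssim|\gamma(s)|^2\lesssim\varepsilon|g(s)|$.

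By (7), the component of $p$ along $g(s)$ increases there at rate at least $|g(s)|/2$. The mean of $|p|$ over the interval is therefore at least a constant times $|\gamma(s)|^2/\varepsilon$. Now $|\gamma(s)|^2/\varepsilon>k/\sqrt\varepsilon$, whereas $|p-f|=|Mv+ke|\lesssim k$. Hence
$$|\gamma(s)|^2\lesssim\frac{\varepsilon}{\delta}\int_{s-\delta}^s|f|.$$
The Hardy–Littlewood maximal operator is bounded on $L^2(\mathbb R)$ [16]. Applying it to $|f|\mathbf 1_{[1/2,t]}$ gives
$$\int_{\mathcal F\cap[1,t]}|\gamma|^4\lesssim\varepsilon^2\int_{1/2}^t|f|^2. \tag{23}$$

To estimate $\int\sigma\ell$, let $\omega=(|\gamma|-\varepsilon^{1/4}k^{1/2})_+^2$. Then $\sigma\lesssim\sqrt\varepsilon+\omega/k$ and $|\dot\omega|\lesssim k|\gamma|\mathbf 1_{\mathcal F}$. From (19) and (5),
$$\ell\lesssim e\cdot b+k(1+|\gamma|+|f|),\qquad e\cdot b=\tfrac{d}{dt}(e\cdot f)+O\big(k(1+|\gamma|+|f|)\big).$$
Integration by parts, with $|f|\lesssim\varepsilon k^2$, yields
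$$\frac1k\int_1^t\omega\ell\lesssim\varepsilon^3k^3+\int_{\mathcal F\cap[1,t]}\big(|\gamma|^2|f|+|\gamma|^4\big)\lesssim\varepsilon^3k^3+\varepsilon\int_{1/2}^t|f|^2. \tag{24}$$

*Step 4: conclusion.* For small $\varepsilon$, (20) and (22)–(24) give
$$\widetilde W(t)+\tfrac14\int_1^t(|f|^2+e\cdot b)\le\widetilde W(1)+O(\varepsilon^4k^4).$$
Since $|\eta-f^1|+|v^1|\lesssim\varepsilon k$ and $|f^1|\lesssim\varepsilon k^2$,
$$\widetilde W=\tfrac12|f|^2+B(e)+\tfrac12\tilde\theta^T\Gamma^{-1}\tilde\theta+O(\varepsilon^2k^3).$$
By (10), $B(e(1))\lesssim\varepsilon^2k^3\le\varepsilon^4k^4$. Hence, on $[1,t^*)$,
$$|f|^2+|\tilde\theta|^2+B(e)+\int_1^t(|f|^2+e\cdot b)\lesssim\varepsilon^4k^4.$$
This gives $P\lesssim\varepsilon^2k^2$ throughout $J$, so $t^*=\infty$ once $\varepsilon$ is small.

The bound on $B$ confines $e$ to a compact subset of the tube. All signals, including $\tau$ and $\dot v$, are therefore bounded. Since $e\in L^2$, Barbalat's lemma gives $e\to0$ and then $v\to0$. ∎

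## V. Examples Attaining the Bounds

Two mechanisms without gravity or friction are considered. In each, one unknown scalar $\theta$, with true value $1$, multiplies the inertia matrix. Let $m(q_1)=2+\sin q_1$ and $\Delta_1=\Delta_2=\frac14$.

- **Mechanism I** has $M=\theta\operatorname{diag}\{m(q_1),1\}$. Its tube is narrow, with $m_1=1$ and $\zeta=\frac12$.
- **Mechanism II** has $M=\theta\operatorname{diag}\{1,1,m(q_1)\Pi(x)\}$, where $x=(q_3,q_4)$ and $\Delta_3=\Delta_4=4$. The matrix $\Pi$ is smooth, positive definite and constant outside a compact set. In polar coordinates $(r,\vartheta)$, it satisfies $\dot x^T\Pi\dot x=\dot r^2+\cosh^2(r-2)\,\dot\vartheta^2$ for $1\le r\le3$.

Both mechanisms satisfy Properties 1–3. They are not claimed to be serial arms.

**Theorem 3.** Let $\alpha=2/3$ for Mechanism I and $\alpha=4/5$ for Mechanism II, and fix any $K_i,\Gamma,A>0$. There is a constant $c_0$ with the following property. Suppose $k\ge c_0$, and either $R\ge c_0k^2$ or $V\ge c_0k^{1/\alpha}$. Then some admissible $q_d$, depending on $k$, and some data (4) give $e\not\to0$ and $|\hat\theta|\to\infty$. Consequently, for large $V+R$,
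$$k^*(V,R)\asymp V^{\alpha}+R^{1/2}.$$

The divergence takes place at joint 2, which is a simple rotor.

**Lemma 2.** Consider $\theta\ddot q=\tau$ with $Y_d=\ddot q_d$ and any $\theta,K,\Delta,\Gamma,A>0$. There is a constant $c_1$ such that the following holds whenever $k\ge c_1$ and $|\tilde\theta(0)|\ge c_1k^2$. For some admissible $q_d$, with $\ddot q_d=0$ on $[0,1]$ and $q_d\to0$, the solution with $e(0)=v(0)=0$ has an eventually periodic, nonzero error, and $|\tilde\theta(t)|$ grows like $\sqrt t$.

*Proof.* The filter state is prescribed, and the desired trajectory is recovered from it.

*A profile that violates passivity.* Let $L=4\Delta/\theta$, $x(s)=\delta+L(1-\cos s)$ with $\delta>0$, and $\beta=K/(2x)$. Let $u$ be the $2\pi$-periodic solution of $u'+u=\beta-x$. Angle brackets denote means over a period.

Since $\langle x'(u'+u)\rangle=0$, one has $\langle x'u'\rangle=-\langle x'u\rangle=\langle xu'\rangle$. Therefore
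$$\Omega:=\big\langle(-\theta x''+u'+\Delta)(u+x-x')\big\rangle=\theta\langle x'^2\rangle-\theta\langle x'u\rangle+\Delta\langle\beta\rangle.$$
Integration by parts, the evenness of $\beta-x$, and $L\cos s\ge L-x$ give
$$\langle x'u\rangle=\tfrac L2\big\langle(\sin s+\cos s)(\beta-x)\big\rangle\ge\tfrac L2\langle\beta\rangle-\tfrac K4+\tfrac{L^2}4.$$
Thus $\Omega\le\theta(L^2+K)/4-\Delta\langle\beta\rangle$. Since $\langle\beta\rangle\to\infty$ as $\delta\to0$, a value of $\delta$ can be fixed with $\Omega<0$.

*The signals.* Let $t_p>2$ be a multiple of $2\pi/k$. Let $\psi:[0,\infty)\to[-1,1]$ be smooth, vanish on $[0,1]$, equal $1$ on $[2,t_p+1]$, and satisfy $\psi(t+t_p)=-\psi(t)$ for $t\ge2$. Its transitions have unit length and fixed shapes. Define
$$w=\psi(t)\big[(k-1)\Delta+u(kt)\big],\quad y=\dot w+aw,\quad e=\phi^{-1}(y),\quad d=\theta\ddot e+\dot w+w,$$
and define $f$ and $\eta$ by (2) and (3). For $t\ge2$, all these signals change sign under the shift by $t_p$.

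By (9), $|\phi''|\lesssim(\phi')^{3/2}$ and $|\phi'''|\lesssim(\phi')^2$. Hence $|(\phi^{-1})^{(j)}|\lesssim k^{-j-1}$ for $j=1,2,3$. Since $|y^{(j)}|\lesssim k^{j+1}$, the chain rule gives $|e^{(j)}|\lesssim k^{j-1}$.

Moreover, $|b|\lesssim k$. This is immediate if $\Delta-|e|\ge1/k$. Otherwise it follows from $k^2|e|+|b|=|y|\le k^2\Delta+O(k)$. Using $kf=b-\dot w-w$, one obtains, uniformly in $t_p$,
$$|\eta|\lesssim1,\qquad|d|\lesssim k,\qquad|\dot d|\lesssim k^2. \tag{25}$$

On $[2,t_p+1]$, write $e=\Delta-x_k(kt)/k$. The equation $\phi(e)=y$ becomes
$$\frac{K}{2x_k}-x_k-\frac{K}{2(2k\Delta-x_k)}=u'+u+\frac{u-\Delta}{k}.$$
By the implicit function theorem, $x_k\to x$ in $C^2$ as $k\to\infty$. So $d/k\to-\theta x''+u'+\Delta$ and $\eta\to u+x-x'$. The mean of $d\eta/k$ over a fast period therefore tends to $\Omega<0$.

Each transition contributes only $O(k)$ to $\int d\eta$. Thus $t_p$ can be chosen, bounded independently of large $k$, so that $Z(t)=-2\Gamma\int_0^t d(s)\eta(s)\,ds$ satisfies
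$$Z\ge-O(k),\qquad Z(t+t_p)=Z(t)+Z_0\quad(t\ge2),\qquad Z_0>0.$$

*The desired trajectory.* Set
$$\tilde\theta=\operatorname{sgn}(\tilde\theta(0))\sqrt{\tilde\theta(0)^2+Z},\qquad\ddot q_d=d/\tilde\theta.$$
Then (5), (6) and $\dot{\tilde\theta}=-\Gamma\ddot q_d\eta$ hold exactly. By (25), $|\ddot q_d|+|q_d^{(3)}|\lesssim k^2/|\tilde\theta(0)|$.

Define $\dot q_d(t)=-\int_t^\infty\ddot q_d$ and $q_d(t)=-\int_t^\infty\dot q_d$. For $t\ge2$, the first integral equals, up to sign,
$$\int_t^{t+t_p}d(s)\,Q(\tilde\theta(s)^2)\,ds,\qquad Q(r)=\sum_{j\ge0}(-1)^j(r+jZ_0)^{-1/2}.$$
By convexity, $Q$ is decreasing, and $0<Q(r)\le r^{-1/2}$. The second integral is therefore again an alternating sum. Both integrals converge, tend to zero as $t\to\infty$, and are $O(k/|\tilde\theta(0)|)$. Hence $q_d$ is admissible when $c_1$ is large. ∎

*Proof of Theorem 3.* If $R\ge c_0k^2$, apply Lemma 2 at joint 2 and keep the other joints at rest.

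For the bound in $V$, take $\tilde\theta(0)=0$ and $e_1(0)=e_2(0)=v_2(0)=0$. Let $q_{d,1}=\iota(1-t)_+^4$ for a small fixed $\iota>0$, and let $\ddot q_{d,2}=0$ on $[0,1]$. In Mechanism II, let $q_{d,3}=q_{d,4}=0$.

Joint 2 keeps zero error on $[0,1]$ and has no influence on $\tilde\theta(1)$. After $t=1$, it is the only joint with a nonzero regressor. By Lemma 2, used with $A/2$, it suffices to achieve $\tilde\theta(1)\ge c_1k^2$.

Let $V=\Lambda k^{1/\alpha}$, with $\Lambda\ge1$ fixed and $k$ large. Larger values of $V$ only enlarge the set (4). The constants below do not depend on $\Lambda$. By (12), $|v|\lesssim V$ on $[0,1]$ and $\int_0^1D\lesssim V^2/k$.

Let $T_*=\frac12mv_1^2$ in Mechanism I and $T_*=\frac12m\,\dot x^T\Pi\dot x$ in Mechanism II. On $[0,1]$, Property 2 and (7) give
$$\dot p_1=-p_1+Y_{d,1}\tilde\theta-\frac{m'}{m}T_*+O(V),\qquad\dot{\tilde\theta}=-\Gamma Y_{d,1}p_1+O(V).$$
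Here $m'/m\ge c$ in the tube, and $0<Y_{d,1}\lesssim\iota$ for $t<1$.

For small $\iota$, the transition matrix $\Phi$ of the homogeneous system has $\Phi_{11}(t,s)\ge c$ for $0\le s\le t\le1$. Hence
$$\Phi_{21}(1,s)=-\Gamma\int_s^1Y_{d,1}(t)\Phi_{11}(t,s)\,dt$$
is nonpositive, and it is at most $-c$ for $s\le\frac12$. Variation of constants yields
$$p_1(t)\le-c\int_0^tT_*+O(V),\qquad\tilde\theta(1)\ge c\,\mathcal T-O(V),\qquad\mathcal T:=\int_0^{1/2}T_*. \tag{26}$$
It remains to bound $\mathcal T$ from below.

*Mechanism I.* Take $v_1(0)=V$, and note that $T_*=T$. On $[0,\frac12]$, (8) and (12) give
$$P+\int(|\dot p|+|\dot g|)\lesssim V+\mathcal T.$$
Integration by parts over that interval gives
$$\int D=2\mathcal T-[e\cdot Mv]+\int e\cdot\dot p-\int\xi\cdot\dot w\lesssim V+\mathcal T.$$
The last integral is controlled by the endpoint values of $w$, because each $\xi_i$ is a bounded function of $w_i$.

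Integrating (11) as in Theorem 1 now gives $H(0)\le H(t)+O(k(V+\mathcal T))$. Average this over $[0,\frac12]$ and use $H\le T+D$. The result is $V^2\lesssim k(V+\mathcal T)$. Hence $\mathcal T\gtrsim V^2/k=\Lambda^2k^2$.

*Mechanism II.* Take $v_1(0)=0$ and $x(0)=(2,0)$. Let the initial velocity range over the circle $\dot r^2+\dot\vartheta^2=V^2/4$. These data satisfy (4). Put $t_1=c_2V^2/k^3$ with $c_2>0$ small, so that $t_1\to0$ as $k\to\infty$.

A subscript $x$ denotes the contribution of joints 3 and 4. By (1), $\mathcal E=m(q_1)T_*$ satisfies $\dot{\mathcal E}=m(q_1)\,\tau_x\cdot\dot x$. Consider times $t\le t_1$ up to which $1\le r\le3$ and $\frac12\le\mathcal E/\mathcal E(0)\le2$.

Joints 3 and 4 are then away from their barriers. So $|w_x|\lesssim k$ and $|\tau_x|+S_x+D_x\lesssim k^2$. Since $-\tau_x\cdot\dot x=\dot S_x+aD_x+w_x\cdot v_x$,
$$\Big|\int_0^t\tau_x\cdot\dot x\Big|\lesssim k^2+k^3t.$$

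Joint 1 is pressed against its barrier. Indeed, for $t\ge1/k$, (26) gives $aw_1\le-cV^2$. On the other hand, $\phi_1(s)\ge-O(k^2)$ for $s\ge-\Delta_1+1/k$. Thus $\xi_1\le-\Delta_1+1/k$. Whenever $e_1+\Delta_1\ge2/k$, it follows that $z_1\ge(e_1+\Delta_1)/2$ and $\dot w_1\gtrsim V^2$. Hence $e_1+\Delta_1\lesssim1/k+D/V^2$ for $t\ge1/k$, and
$$\int_0^t(e_1+\Delta_1)\lesssim1/k.$$
Since $m(q_1)=m(\iota+\Delta_1)+O(t+e_1+\Delta_1)$, these estimates give
$$|\mathcal E(t)-\mathcal E(0)|\lesssim k^2+k^3t_1+k^2V(t_1^2+1/k)=c_2V^2+o(V^2).$$
For small $c_2$, the ratio $\mathcal E/\mathcal E(0)$ therefore stays strictly between $\frac12$ and $2$. So $T_*\asymp V^2$ until time $t_1$ or until $x$ leaves the annulus.

The radial equation is
$$\tfrac{d}{dt}(m\dot r)=m\cosh(r-2)\sinh(r-2)\,\dot\vartheta^2+O(k^2).$$
If $\dot r=0$, it gives $\ddot r>0$ at $r=3$ and $\ddot r<0$ at $r=1$. A first arrival at either boundary before $t_1$ is thus transversal.

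The initial velocities that lead first to $r=3$ before $t_1$, and those that lead first to $r=1$ before $t_1$, therefore form disjoint open subsets of the circle. Both subsets are nonempty, because the two radial velocities reach the respective boundaries in time $O(1/V)$. The circle is connected, so some initial velocity belongs to neither. For that velocity, $\mathcal T\gtrsim V^2t_1\gtrsim\Lambda^4k^2$.

In both mechanisms, (26) gives $\tilde\theta(1)\ge c_1k^2$ once $\Lambda$ is large. The two-sided estimate follows from Theorem 2 and the monotonicity of $k^*$ in $V$ and $R$. ∎

**Remark 1.** Suppose that $K_e$ is frozen at $K_0$ for the rotor, that $k\ge1$, and that $|e|<\Delta$ on $[0,1]$. Then $|w|\lesssim k$ and $|\dot w|\lesssim k^2$.

- For $q_d=0$, (6) gives $|\ddot e|\lesssim k^2$. Hence $|v(0)|\lesssim k$.
- For a fixed $q_d$ with $\ddot q_d\not\equiv0$ on $(0,1)$, the integrated update law gives $\tilde\theta=\tilde\theta(0)+O(k)$. Testing (6) against a bump function then gives $|\tilde\theta(0)|\lesssim k$.

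Without the barrier, the constraint therefore requires $k\gtrsim V+R$. On the other hand, (21) is negative definite in $(e,f,\eta)$ for this linear loop as soon as $k$ exceeds a fixed constant. Its error then converges from all initial data, so the divergence in Lemma 2 is caused by the barrier.

## VI. Conclusions

The gain required by the controller of [12] has been determined up to constant factors, in the worst case over the model class and over desired trajectories with bounded jerk. The barrier enforces the constraint for every gain, and convergence needs only a gain that is sublinear in the initial data. The barrier also makes the semi-global restriction unavoidable for this controller, since a bound on the initial position error alone does not determine a sufficient gain. The analysis assumes unlimited torque, and the constants have not been optimized. The exponents for particular serial arms and for the tangent barrier mentioned in [12] remain open.
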